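\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\core}{core}

\title{A short proof of the rate of convergence of accelerated hypodifferential descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The accelerated proximal hypodifferential descent method minimizes a nonsmooth convex function by solving a sequence of
regularized max-type subproblems. Dolgopolik proved by means of estimating sequences that it converges at the rate
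$\mathcal{O}(1/k^2)$. We obtain his theorem, with the same assumptions and constants, from one chain of three
inequalities. It shows that the objective function of the subproblem, evaluated between the current iterate and a
solution, contracts at each step. We also give a direct proof of his characterization of hypodifferentials.
\end{abstract}

\section{Introduction}

A nonsmooth convex function cannot be approximated to second order by one affine function, but a maximum of affine
functions often does provide such an approximation. Hypodifferentials, which go back to Demyanov's theory of
codifferentials \cite{DemyanovRubinov}, are the families of affine functions used for this purpose.

A descent method based on hypodifferentials was shown to have the rate $\mathcal{O}(1/k)$ in \cite{Dolgopolik2018}
(see \cite{Abbasov} for recent results in the strongly convex case). Later, Dolgopolik \cite{Dolgopolik} described all
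hypodifferentials of a convex function and constructed an accelerated method with the rate $\mathcal{O}(1/k^2)$. His
proof of this rate follows Nesterov's treatment of minimax problems \cite[Section~2.3]{NesterovBook}. It builds a
sequence of quadratic functions, computes their minimizers and minimal values recursively, and compares them with the
objective function in two inductions.

For accelerated gradient and proximal gradient methods, shorter proofs are known that use potential functions
\cite{Nesterov83,BeckTeboulle,BansalGupta,Liu}; see also \cite{BergThomsen} on the automated search for simple proofs.
The shortest ones known to us are those of Tseng \cite{Tseng} and Chambolle and Dossal \cite{ChambolleDossal}, who test
the proximal step at a convex combination of the current iterate and a solution. It is also well understood that
acceleration is compatible with replacing the linearization by a more general model of the objective function
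\cite{Mairal,TyurinGasnikov,DrusvyatskiyPaquette,Zheng}.

Our main goal is a simpler proof of the rate theorem \cite[Theorem~4.3]{Dolgopolik}\footnote{All numbers of statements
in \cite{Dolgopolik}, and our comments on them, refer to the arXiv version.}. We take the test point from
\cite{Tseng,ChambolleDossal} and shorten the argument of those papers by observing that no potential has to be
constructed: the function that the method itself minimizes, evaluated at the test point, already contracts. The only
auxiliary fact required is the quadratic growth of a strongly convex function at its minimizer. The precise relation to
the earlier proofs is described in Remark~\ref{rmrk:Comparison}.

The estimate in \cite{Dolgopolik} contains a constant $\gamma_0$ that can be read in two ways. It is defined as
$L \alpha_0^2$ in \cite[Lemma~4.2]{Dolgopolik}, whereas the relations $L \alpha_0^2 = \gamma_1 = (1 - \alpha_0) \gamma_0$
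used in the proof require $\gamma_0 = L \alpha_0^2 / (1 - \alpha_0)$. We prove the estimate for both values and for all
values between them.

Section~\ref{sect:Preliminaries} contains two elementary lemmas. The first one is used in
Section~\ref{sect:Hypodiff} to reprove the other principal result of \cite{Dolgopolik}, the characterization of
hypodifferentials, without the subdifferential calculus of suprema. The second one is used in
Section~\ref{sect:Applications} to prove the rate theorem. These two proofs are independent of each other.

\section{Preliminaries}
\label{sect:Preliminaries}

Both lemmas below are classical, and we include their proofs to keep the paper self-contained. Let $X$ be a real Banach
space with dual $X^*$. The weak${}^*$ topology on $\mathbb{R} \times X^*$ is the product of the usual topology of
$\mathbb{R}$ and $\sigma(X^*, X)$. We write $\cl^* \co$ for the weak${}^*$ closed convex hull and put
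\[
  H_0 = \{ x^* \in X^* \mid (0, x^*) \in H \} \quad \text{for } H \subset \mathbb{R} \times X^*.
\]
The first lemma is a special case of Danskin's formula \cite{Danskin}.

\begin{lemma} \label{lem:Danskin}
If $H \subset \mathbb{R} \times X^*$ is weak${}^*$ compact and $\max_{(a, x^*) \in H} a = 0$, then
\[
  \lim_{\alpha \to +0} \max_{(a, x^*) \in H} \Big( \frac{a}{\alpha} + \langle x^*, u \rangle \Big)
  = \max_{x^* \in H_0} \langle x^*, u \rangle \quad \forall u \in X.
\]
\end{lemma}

\begin{proof}
For every $\alpha > 0$ the maximum on the left is at least the one on the right. Let $c$ exceed the right-hand side.
The compact sets $\{ (a, x^*) \in H \mid a / \alpha + \langle x^*, u \rangle \ge c \}$ shrink as $\alpha$ decreases.
They have no common point, since such a point would satisfy $a = 0$ and $\langle x^*, u \rangle \ge c$. Hence they are
empty for all small $\alpha$.
\end{proof}

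\begin{lemma} \label{lem:Growth}
Let $X$ be a Hilbert space, $y \in X$, $L > 0$, and $\Psi = m + \frac{L}{2} \| \cdot - y \|^2$, where
$m \colon X \to \mathbb{R}$ is convex. If $p$ minimizes $\Psi$ on a convex set $Q$, then
\[
  \Psi(p) + \frac{L}{2} \| u - p \|^2 \le \Psi(u) \quad \forall u \in Q.
\]
\end{lemma}

\begin{proof}
For $s \in (0, 1)$ one has
\[
  \Psi(p) \le \Psi((1 - s) p + s u) \le (1 - s) \Psi(p) + s \Psi(u) - \frac{L}{2} s (1 - s) \| u - p \|^2.
\]
Subtract $(1 - s) \Psi(p)$, divide by $s$, and let $s \to +0$.
\end{proof}

\section{A characterization of hypodifferentials}
\label{sect:Hypodiff}

Throughout this section $f \colon X \to \mathbb{R} \cup \{ + \infty \}$ is closed and convex, and $x \in \dom f$. The
algebraic interior of a set is denoted by $\core$. By convexity the quotient $(f(x + \alpha u) - f(x)) / \alpha$ is
non-decreasing in $\alpha > 0$, so the directional derivative $f'(x, u) \in [-\infty, +\infty]$ exists and equals its
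infimum.

\begin{definition}
A weak${}^*$ compact set $H \subset \mathbb{R} \times X^*$ is a \textit{hypodifferential} of $f$ at $x$, if
$\max_{(a, x^*) \in H} a = 0$ and for each $u \in X$
\[
  f(x + \alpha u) = f(x) + \max_{(a, x^*) \in H} (a + \alpha \langle x^*, u \rangle) + o(\alpha)
  \quad \text{as } \alpha \to +0.
\]
When such a set exists, $f$ is said to be \textit{hypodifferentiable} at $x$.
\end{definition}

\begin{theorem}[cf. {\cite[Theorem~3.1 and Corollary~3.1]{Dolgopolik}}] \label{thrm:Characterization}
The function $f$ is hypodifferentiable at $x$ if and only if $x \in \core \dom f$; in particular, it is
hypodifferentiable on $\interior \dom f$. At any such point:
\begin{enumerate}
\item $\partial f(x)$ is nonempty and weak${}^*$ compact, and $f'(x, \cdot)$ is the proper closed convex function
\begin{equation} \label{eq:MaxFormula}
  f'(x, u) = \max_{x^* \in \partial f(x)} \langle x^*, u \rangle;
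\end{equation}

\item a weak${}^*$ compact set $H$ is a hypodifferential of $f$ at $x$ if and only if $a \le 0$ for all
$(a, x^*) \in H$, $H_0 \ne \emptyset$, and $\cl^* \co H_0 = \partial f(x)$. For convex $H$ the last condition reads
$H_0 = \partial f(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} By Lemma~\ref{lem:Danskin}, a weak${}^*$ compact set $H$ is a hypodifferential exactly when $a \le 0$
on $H$, $H_0 \ne \emptyset$, and
\begin{equation} \label{eq:Criterion}
  f'(x, u) = \max_{x^* \in H_0} \langle x^*, u \rangle \quad \forall u \in X.
\end{equation}
If such a set exists, then $f'(x, \cdot)$ is finite, and therefore $x \in \core \dom f$.

\textbf{Part 2.} Let $x \in \core \dom f$. We recall the standard proof of \eqref{eq:MaxFormula}
(cf. \cite[Section~2.4]{Zalinescu}). The set $\{ u \mid f(x \pm u) \le f(x) + 1 \}$ is closed, convex, symmetric, and
absorbing, so by Baire's theorem it contains a ball $\{ \| u \| \le r \}$ with $r > 0$. Hence
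$f'(x, u) \le \| u \| / r$ for all $u$. By convexity $f'(x, u) \ge - f'(x, -u)$, and $f'(x, \cdot)$ is a finite
sublinear function. Its linear minorants have norm at most $1/r$ and are precisely the subgradients of $f$ at $x$, since
$f'(x, u)$ is the infimum of the difference quotients. The Hahn--Banach theorem now gives $\partial f(x) \ne \emptyset$
and \eqref{eq:MaxFormula}, and the Banach--Alaoglu theorem gives compactness. By Part~1 the set
$\{ 0 \} \times \partial f(x)$ is a hypodifferential.

\textbf{Part 3.} In view of \eqref{eq:MaxFormula}, condition \eqref{eq:Criterion} says that $H_0$ and $\partial f(x)$
have the same support function. By the separation theorem in $(X^*, \sigma(X^*, X))$ this is equivalent to
$\cl^* \co H_0 = \partial f(x)$. If $H$ is convex, then $H_0$ is convex and weak${}^*$ closed, so
$\cl^* \co H_0 = H_0$.
\end{proof}

\begin{remark}
In \cite[Theorem~3.1]{Dolgopolik} the last condition is written as $H_0 = \partial f(x)$. By the theorem above this form
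is always sufficient. Its necessity relies on the usual convention that hypodifferentials are convex, which is stated in
\cite[Section~4.1]{Dolgopolik}. Without it, $H = \{ (0, -1), (0, 1) \}$ is a counterexample for $f = |\cdot|$ at the
origin.
\end{remark}

\section{Acceleration in nonsmooth convex optimization}
\label{sect:Applications}

\subsection{The method}

From now on $X$ is a real Hilbert space identified with its dual, $f \colon X \to \mathbb{R}$ is closed and convex, and
$Q \subseteq X$ is a nonempty closed convex set on which $f$ is to be minimized. A hypodifferential $\underline{d} f(y)$
is given at each $y \in X$. It defines the convex model
\[
  m_y(x) = f(y) + \max_{(a, v) \in \underline{d} f(y)} (a + \langle v, x - y \rangle).
\]

\begin{definition}
The map $\underline{d} f$ is \textit{consistent} on $X$, if $m_y(x) \le f(x)$ for all $x, y \in X$. It is a
\textit{Lipschitzian approximation} of $f$ on $X$ with constant $L > 0$, if
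$|f(x) - m_y(x)| \le \frac{L}{2} \| x - y \|^2$ for all $x, y \in X$.
\end{definition}

Algorithm~\ref{alg:APHD} is the method of \cite[Algorithm~3]{Dolgopolik}. We have only added the constant $f(y_k)$ to
the objective function $\Psi_k$ of the subproblem. This function is continuous and strongly convex, so it has a unique
minimizer on $Q$.

\begin{algorithm}[ht]
\caption{Accelerated proximal hypodifferential descent.} \label{alg:APHD}

\textbf{Data:} $x_0 = y_0 \in Q$ and $\alpha_0 \in (0, 1)$. Repeat for $k = 0, 1, 2, \ldots$

\textbf{Step 1.} Let $x_{k + 1}$ be the minimizer on $Q$ of
$\Psi_k(x) = m_{y_k}(x) + \frac{L}{2} \| x - y_k \|^2$.

\textbf{Step 2.} Define $\alpha_{k + 1} \in (0, 1)$ and $y_{k + 1}$ by
\[
  \alpha_{k + 1}^2 = (1 - \alpha_{k + 1}) \alpha_k^2, \qquad
  y_{k + 1} = x_{k + 1} + \frac{\alpha_{k + 1} (1 - \alpha_k)}{\alpha_k} (x_{k + 1} - x_k).
\]
\end{algorithm}

\subsection{The rate of convergence}

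\begin{theorem}[cf. {\cite[Theorem~4.3]{Dolgopolik}}] \label{thrm:Rate}
Let $\underline{d} f$ be consistent and a Lipschitzian approximation of $f$ on $X$ with constant $L > 0$. Let $x_*$
minimize $f$ on $Q$, $f_* = f(x_*)$, and $L \alpha_0^2 \le \gamma_0 \le L \alpha_0^2 / (1 - \alpha_0)$. Then the
iterates of Algorithm~\ref{alg:APHD} satisfy
\begin{equation} \label{eq:Rate}
  f(x_k) - f_* \le \frac{4 L}{(2 \sqrt{L} + k \sqrt{\gamma_0})^2}
  \Big( f(x_0) - f_* + \frac{\gamma_0}{2} \| x_0 - x_* \|^2 \Big) \quad \forall k \ge 0.
\end{equation}
\end{theorem}

\begin{proof}
Parts~1 and~2 form a complete proof for $\gamma_0 = L \alpha_0^2 / (1 - \alpha_0)$, the value to which the argument of
\cite{Dolgopolik} applies. Part~3 is needed only for the other values.

\textbf{Part 1.} Fix $z \in Q$. The method commutes with translations and ignores constants added to $f$, so in this
part we may assume that $z = 0$ and $f(0) = 0$. Put $u_k = (1 - \alpha_k) x_k$. By convexity $u_k \in Q$ and
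$f(u_k) \le (1 - \alpha_k) f(x_k)$. In this notation Step~2 reads
\begin{equation} \label{eq:Momentum}
  y_{k + 1} - u_{k + 1} = \frac{\alpha_{k + 1}}{\alpha_k} (x_{k + 1} - u_k), \qquad
  \frac{\alpha_{k + 1}^2}{\alpha_k^2} = 1 - \alpha_{k + 1}.
\end{equation}
The assumptions on $\underline{d} f$ give $f \le \Psi_k \le f + \frac{L}{2} \| \cdot - y_k \|^2$. Therefore
\begin{equation} \label{eq:Chain}
\begin{split}
  \Psi_{k + 1}(u_{k + 1}) &\le f(u_{k + 1}) + \frac{L}{2} \| y_{k + 1} - u_{k + 1} \|^2
  \\
  &\le (1 - \alpha_{k + 1}) \Big( f(x_{k + 1}) + \frac{L}{2} \| x_{k + 1} - u_k \|^2 \Big)
  \le (1 - \alpha_{k + 1}) \Psi_k(u_k),
\end{split}
\end{equation}
where the last step uses $f \le \Psi_k$ and Lemma~\ref{lem:Growth}. Thus $\Psi_k(u_k) / \alpha_k^2$ does not increase.
Since $f(x_{k + 1}) \le \min_Q \Psi_k$ and $y_0 - u_0 = \alpha_0 x_0$, it follows that
\begin{equation} \label{eq:Bound}
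  \frac{f(x_{k + 1})}{\alpha_k^2} \le \frac{\Psi_k(u_k)}{\alpha_k^2} \le \frac{\Psi_0(u_0)}{\alpha_0^2}
  \le \frac{1 - \alpha_0}{\alpha_0^2} f(x_0) + \frac{L}{2} \| x_0 \|^2.
\end{equation}

\textbf{Part 2.} For $k = 0$ inequality \eqref{eq:Rate} is trivial, so let $k \ge 1$. Put $t_i = 1 / \alpha_i$ for
$i \ge 0$ and $t_{-1} = \sqrt{1 - \alpha_0} / \alpha_0$. In the original coordinates \eqref{eq:Bound} says that
\begin{equation} \label{eq:Main}
  t_{k - 1}^2 \big( f(x_k) - f(z) \big) \le t_{-1}^2 \big( f(x_0) - f(z) \big) + \frac{L}{2} \| x_0 - z \|^2
  \quad \forall z \in Q.
\end{equation}
With $\tau = \sqrt{L / \gamma_0} \in [t_{-1}, t_0]$ and $T = \tau + k / 2$, the desired estimate \eqref{eq:Rate} is
\begin{equation} \label{eq:Goal}
  T^2 \big( f(x_k) - f_* \big) \le \tau^2 \big( f(x_0) - f_* \big) + \frac{L}{2} \| x_0 - x_* \|^2.
\end{equation}
It follows from \eqref{eq:Main} with $z = x_*$ whenever $t_{k - 1} \ge T$. Now $t_i^2 - t_i = t_{i - 1}^2$ for all
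$i \ge 0$, that is,
\begin{equation} \label{eq:Increments}
  t_i = \frac{1}{2} + \sqrt{t_{i - 1}^2 + \frac{1}{4}} \ge t_{i - 1} + \frac{1}{2}.
\end{equation}
Hence $t_{k - 1} \ge t_{-1} + k / 2$. This proves the theorem for $\tau = t_{-1}$, i.e. for
$\gamma_0 = L \alpha_0^2 / (1 - \alpha_0)$.

\textbf{Part 3.} It remains to treat the case $s := t_{k - 1} / T < 1$. Take $z = x_0 + s (x_* - x_0) \in Q$, put
$S = t_{k - 1}^2 - t_{-1}^2 > 0$, and rewrite \eqref{eq:Main} as
\[
  s^2 T^2 \big( f(x_k) - f(x_0) \big) \le S \big( f(z) - f(x_0) \big) + \frac{L}{2} s^2 \| x_0 - x_* \|^2.
\]
By convexity $f(z) - f(x_0) \le - s (f(x_0) - f_*)$. After division by $s^2$ we therefore obtain \eqref{eq:Goal},
provided that $S \ge s (T^2 - \tau^2)$. To check this, note that $\sqrt{t^2 + 1/4} - t$ decreases in $t$. So by
\eqref{eq:Increments} the increments $t_i - t_{i - 1}$ decrease, and the sequence $t_0, \ldots, t_{k - 1}$ lies above
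its chord. As $t_i^2 - t_{i - 1}^2 = t_i$ and $t_0 \ge \tau \ge s \tau$, we get
\[
  S = \sum_{i = 0}^{k - 1} t_i \ge \frac{k}{2} (t_0 + t_{k - 1}) \ge \frac{k}{2} (s \tau + s T) = s (T^2 - \tau^2).
  \qedhere
\]
\end{proof}

\begin{remark} \label{rmrk:Comparison}
(i)~The chain \eqref{eq:Chain} replaces Lemmas~4.1 and~4.2 of \cite{Dolgopolik}, the recursions for the estimating
functions and their parameters, and the induction in the final proof there. Lemma~\ref{lem:Growth} is not an additional
ingredient, since it is quoted in that proof as well.

\noindent(ii)~The proofs in \cite{BeckTeboulle,Tseng,ChambolleDossal} carry over to the present setting. In our notation
they work with the auxiliary points $v_{k + 1} = x_k + t_k (x_{k + 1} - x_k)$ and the two-term potential
\[
  E_{k + 1} = t_k^2 \big( f(x_{k + 1}) - f_* \big) + \frac{L}{2} \| v_{k + 1} - x_* \|^2.
\]
Our proof introduces neither and follows the single number $\Psi_k(u_k)$. The saving is in the objects one has to
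construct, while the underlying inequalities are the same. Indeed, for $z = x_*$ the chain \eqref{eq:Chain} shows that
$E_{k + 1} \le t_k^2 (\Psi_k(u_k) - f_*) \le E_k$ for $k \ge 1$.

\noindent(iii)~Estimating sequences and the potential $E_k$ both lead to \eqref{eq:Main} with $z = x_*$. This alone does
not give \eqref{eq:Rate} for $\gamma_0 = L \alpha_0^2$, because then $t_{k - 1} < T$ already for $k = 1$. The device used
in Part~3, comparison with a point of the segment $[x_0, x_*]$, is borrowed from the analysis of non-accelerated methods
(see, e.g. \cite{Nesterov2013}).
\end{remark}

\section{Conclusions}

The rate $\mathcal{O}(1/k^2)$ of accelerated hypodifferential descent comes from the agreement of two factors. Moving
the iterate $x_k$ the fraction $\alpha_k$ of the way to a solution multiplies the optimality gap by at most
$1 - \alpha_k$. By \eqref{eq:Momentum}, the extrapolation rule multiplies the quadratic term by exactly the same number.
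Hypodifferentials enter only through the convexity of the model and the bounds
$f \le \Psi_k \le f + \frac{L}{2} \| \cdot - y_k \|^2$, so the proof applies unchanged to any closed convex model
satisfying these bounds.

\end{document}
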